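\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\Delta}
\newcommand{\cO}{\overline\Omega}
\newcommand{\tU}{\widetilde U}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Feedback reconstruction with a larger control set]{How much accuracy a larger control set can add to a feedback reconstruction with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dynamic programming one often computes the value function with a coarse control set, of mesh $\D$, and reconstructs the feedback with a larger one. We study what this achieves for smooth finite horizon problems with an inward pointing condition and a scalar control that enters the dynamics linearly and the cost quadratically. We work in the limit where time step and interpolation errors are negligible, so that the error in the value function is $O(\D^2)$. Suppose that the optimal trajectory has a first order boundary arc with nonconstant control, and that a growth condition holds which, for convex problems, follows from strict complementarity. Then the reconstruction still loses $c\D^2$, whichever larger set is used. If instead the constraints are inactive, the optimal trajectory is unique and the value function is smooth around it, the full control set does raise the order. We find the leading term of the loss: it has order $4$ when the optimal control has no stationary point, and order $2+2/m$ when it has a single interior one of order $m$. All these orders are attained. In a one-dimensional example for the tree structure algorithm itself, the larger set removes an arbitrarily small fraction of the error.
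\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be bounded and open, let $U=[-1,1]$, and consider the system
\begin{equation}\label{dyn}
\dot y(s)=F(y(s),u(s),s):=f(y(s),s)+u(s)\,b(y(s)),\qquad y(t)=x\in\cO .
\end{equation}
A measurable control $u:[t,T]\to U$ is \emph{admissible} if its trajectory stays in $\cO$. The \emph{value function} $v(x,t)$ is the minimum, over admissible controls, of
\begin{equation}\label{cost}
J_{x,t}(u)=\int_t^T\Big(\ell(y(s),s)+\tfrac12u(s)^2\Big)ds+g(y(T)).
\end{equation}

The tree structure algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS19} approximates $v$ on the Euler trajectories generated by a finite set of controls,
\[
U_\D=\{-1,-1+\D,\dots,1\},\qquad \D=2/(M-1).
\]
The tree grows quickly with $M$, so $M$ is kept small. When they extended the TSA to state constraints \cite{AFS20}, these authors proposed to recover accuracy afterwards: the values on the tree are interpolated, and the feedback is obtained by minimizing over a larger set $\tU\supset U_\D$. They observe that the use of two control sets is common practice. Alla and Saluzzi \cite{AS22} developed the idea further. The evidence in both papers is numerical, and we ask how much can be gained in this way.

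The error of the TSA with respect to the time step $h$ is estimated in \cite{SAF22}. The effect of a discrete control set on feedbacks is examined numerically in \cite{KKK16}, and rates for policies confined to a finite action set are proved in \cite{SLY15}. Reconstructed trajectories are known to converge when the value function is accurate up to $o(h)$, see \cite{RV91,ABDZ18}, but this does not apply at fixed $\D$. The closest theory is that of policy improvement. It shows that the reconstruction loses no more than the error of the coarse value function, which here is $O(\D^2)$. Since policy improvement is a Newton step for the Bellman equation \cite{PB79,B22}, one may hope that the error is squared. We know of no earlier result giving an order higher than $2$, or a lower bound, for the reconstruction with a larger set.

In the first part of the paper we show that an active state constraint prevents any gain in order. Close to the boundary, the coarse value function recommends at least the midpoint of the two controls of $U_\D$ between which one must switch in order to slide along $\partial\Omega$. About half of the time this control points strictly inward. Under assumptions B1--B3 below this costs $c\D^2$, for every $\tU$ (Theorem \ref{lower}).

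In the second part we take $\tU=U$ and a regular optimal trajectory that avoids the constraints. The error is then squared if the derivative of the optimal control never vanishes. A single nondegenerate extremum of the control in general lowers the order to $3$, and flatter stationary points bring it arbitrarily close to $2$ (Theorem \ref{sharp} and Corollary \ref{attained}). The proof treats the rounding error of the control as an oscillatory integrand. This idea comes from signal quantization, where the mean square $\D^2/12$ is classical \cite{B48} and stationary points are known to produce errors of size $\D^{3/2}$ \cite{WX12}.

Both theorems isolate the effect of $\D$: the coarse value function is supposed known up to $o(h)$, and $h$ tends to $0$ first. Proposition \ref{tree} treats the unpruned tree with linear interpolation, without this idealization, in one example.

The paper is organized as follows. Section 2 contains the assumptions and the definition of the reconstruction. The lower bound is proved in Section 3 and the asymptotic formulas in Section 4. Section 5 presents three examples.

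\section{The coarse value function and the feedback reconstruction}

Throughout the paper we assume:

\smallskip
\noindent\emph{A0.} $\Omega=\{\rho>0\}$ is bounded and $\cO=\{\rho\ge0\}$;\\
\emph{A1.} $\rho,f,b,\ell,g$ are $C^\infty$, and bounded together with each derivative;\\
\emph{A2.} for every $(y,t)\in\partial\Omega\times[0,T]$ there is $u\in U$ with $\nabla\rho(y)\cdot F(y,u,t)>0$.

\smallskip
Only the values of the data near $\cO$ matter. Assumption A2 is Soner's condition \cite{S86}. By a partition of unity it provides $\gamma>0$ and a Lipschitz function $\hat u(y,t)\in U$ such that
\begin{equation}\label{inward}
\nabla\rho(y)\cdot F(y,\hat u(y,t),t)\ge\gamma\qquad\text{for $y$ near }\partial\Omega .
\end{equation}
The letters $c,C$ denote positive constants that depend on the problem but not on $\D$, $h$ or $\tU$. We write $o_h(1)$ for quantities that vanish as $h\to0$ with $\D$ fixed.

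Let $c_\D$ be the piecewise affine interpolant of $u^2/2$ on $U_\D$. Fast switching between neighbouring points of $U_\D$ realizes any $u\in U$ at the price $c_\D(u)$. A scheme that uses only $U_\D$ therefore approximates the \emph{coarse value function} $v_\D$, which we define by replacing $u^2/2$ with $c_\D(u)$ in \eqref{cost}. Since $0\le c_\D(u)-u^2/2\le\D^2/8$,
\begin{equation}\label{basic}
0\le v_\D-v\le T\D^2/8 .
\end{equation}
Optimal controls exist for both problems, by weak compactness and convexity in $u$.

Fix $x\in\cO$ and a closed set $\tU$ with $U_\D\subset\tU\subset U$. Put $h=T/N$ and $t_n=nh$. A \emph{reconstruction} is a sequence $y_0=x$, $y_{n+1}=y_n+hF(y_n,u_n,t_n)$, in which $u_n$ minimizes
\begin{equation}\label{rule}
\phi_n(u)=\tfrac12u^2+\tfrac1h\,v_\D\big(y_n+hF(y_n,u,t_n),t_{n+1}\big)
\end{equation}
up to an error $\eta_h=o_h(1)$, among the $u\in\tU$ that lead to a point of $\cO$. Such controls exist for small $h$, because A2 holds with $u=1$ or $u=-1$. This is the rule of \cite[Section 5.1]{AFS20}, with the interpolated tree values replaced by any function within $o(h)$ of $v_\D$. Its cost is
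\[
J_h=h\sum_{n<N}\big(\ell(y_n,t_n)+\tfrac12u_n^2\big)+g(y_N).
\]
The \emph{loss} $\E(\D)$ denotes any limit point of $J_h-v(x,0)$ as $h\to0$. Our statements hold for all reconstructions and all limit points.

The next two propositions are standard in nature. We prove them because we need constants independent of $\D$.

\begin{prp}\label{lip}
For all $z,z'\in\cO$ and $t\in[0,T]$ we have $|v_\D(z,t)-v_\D(z',t)|\le C|z-z'|$.
\end{prp}

\begin{proof}
We may suppose that $\eps=|z-z'|>0$ is small. Let $(y,u)$ be admissible from $z$. Set $\psi(\xi,s)=\nabla\rho(\xi)\cdot F(\xi,u(s),s)$, $\psi_-=\max\{-\psi,0\}$, and
\[
\alpha(\xi,s)=\min\big\{1,(1-\rho(\xi)/\eps)_+\big\}\,\frac{\psi_-}{\psi_-+\gamma}.
\]
Let $\tilde y$ start from $z'$ with the feedback $\tilde u=(1-\alpha)u+\alpha\hat u$, which is Lipschitz in the state. By \eqref{inward},
\[
\tfrac{d}{ds}\rho(\tilde y)\ge(1-\alpha)\psi+\alpha\gamma\ge\psi+\alpha\gamma .
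\]
The middle expression is nonnegative where $\rho\le0$, so $\tilde y$ is admissible. (Applied to an arbitrary $u$, this also shows that admissible controls exist.)

Given $s$, let $s'\le s$ be the last time at which $\rho(\tilde y)\le\eps$; if there is none, $\alpha$ vanishes on $[t,s]$. Since $\int_t^{s'}\psi(y,\cdot)\ge-\rho(z)$,
\[
\gamma\int_t^s\alpha\le\eps-\rho(z')-\int_t^{s'}\psi(\tilde y,\cdot)\le C\eps+C\int_t^s|\tilde y-y| .
\]
Gronwall's lemma now gives $\|\tilde y-y\|_\infty+\|\tilde u-u\|_{L^1}\le C\eps$. The result follows because $c_\D$ is $1$-Lipschitz.
\end{proof}

\begin{prp}\label{improve}
If $\tU=U$, then, uniformly in $n\le N$,
\[
h\sum_{i<n}\big(\ell(y_i,t_i)+\tfrac12u_i^2\big)+v_\D(y_n,t_n)\le v_\D(x,0)+o_h(1).
\]
In particular $\E(\D)\le T\D^2/8$.
\end{prp}

\begin{proof}
Take an optimal pair $(y,u)$ for $v_\D(y_i,t_i)$, and let $\bar u$ be the mean of $u$ on $[t_i,t_{i+1}]$. The Euler step with $\bar u$ ends within $Ch^2$ of $y(t_{i+1})$, and $h\bar u^2/2\le\int_{t_i}^{t_{i+1}}c_\D(u)$. If this step leaves $\cO$, replace $\bar u$ by $(1-C'h)\bar u+C'h\,\hat u(y_i,t_i)$. For large $C'$ the new step ends in $\cO$, by \eqref{inward}. Proposition \ref{lip} and the dynamic programming principle give
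\[
h\ell(y_i,t_i)+h\min\phi_i\le v_\D(y_i,t_i)+Ch^2 .
\]
We sum over $i$ and use \eqref{basic}.
\end{proof}

\section{A lower bound for an active constraint}

Let $(y^*,u^*)$ be optimal for $v(x,0)$. In this section we assume that there are a compact interval $I\subset(0,T)$ and $\kappa\in(0,\frac12]$ such that:

\smallskip
\noindent\emph{B1.} $y^*(t)\in\partial\Omega$ and $(\nabla\rho\cdot b)(y^*(t))\ne0$ for $t\in I$;\\
\emph{B2.} $u^*$ is not a.e.\ constant on $I$;\\
\emph{B3.} every admissible pair $(y,u)$ starting from $(x,0)$ satisfies
\[
J_{x,0}(u)\ge v(x,0)+\kappa\Big(\|u-u^*\|_{L^2}^2+\int_I\rho(y(t))\,dt\Big).
\]

\begin{rmk}
Suppose that the problem is convex: $\Omega$ is convex, $\rho$ is concave, $f$ is affine in $y$, $b$ is constant, and $\ell,g$ are convex in $y$. Let $\mu\ge0$ be a Lagrange multiplier, that is, a measure carried by the contact times such that $u^*$ minimizes $J_{x,0}(u)-\int\rho(y)\,d\mu$. This functional is strongly convex, so
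\[
J_{x,0}(u)\ge v(x,0)+\tfrac12\|u-u^*\|^2_{L^2}+\int\rho(y)\,d\mu .
\]
Thus B3 follows from the strict complementarity condition $\mu\ge\kappa\,dt$ on $I$.
\end{rmk}

Changing $u$ into $-u$ if necessary, we suppose that $\beta:=\nabla\rho\cdot b\ge\beta_0>0$ near $y^*(I)$. With $k=-\nabla\rho\cdot f/\beta$, trajectories in this region satisfy
\begin{equation}\label{normal}
\tfrac d{ds}\rho(y)=\beta(y)\,\big(u-k(y,s)\big).
\end{equation}
Hence $u^*(t)=k(y^*(t),t)$ is Lipschitz on $I$, and larger controls point inward. The key estimate concerns the slope of $v_\D$ in a boundary layer of width comparable to $\D^2$.

\begin{prp}\label{slope}
There is $\eps>0$ such that the following holds for all small $\D$. Let $t\in I$, $r\in U_\D$ and $z\in\cO$ satisfy
\[
u^*(t)\ge r+0.05\,\D,\qquad |z-y^*(t)|\le\eps\D,\qquad\rho(z)\le\eps\D^2 .
\]
Then
\[
\limsup_{\lambda\downarrow0}\frac{v_\D(z+\lambda b(z),t)-v_\D(z,t)}{\lambda}\le-(r+0.45\,\D).
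\]
\end{prp}

\begin{proof}
Let $(y,u)$ be optimal for $v_\D(z,t)$, and set $\tau=80\,\eps\D/\beta_0$. If $\eps$ is small, then on $[t,t+\tau]$
\[
|k(y(s),s)-u^*(t)|\le C(\eps\D+\tau)\le\D/40 .
\]
If we had $u\le r$ a.e.\ on this interval, \eqref{normal} would give $\rho(y(t+\tau))\le\eps\D^2-\beta_0\tau\D/40<0$. So there is a set $A\subset[t,t+\tau]$ of positive measure on which $u-r$ is bounded below by a positive number.

Let $\sigma\in[0,1]$. We start from $z+\lambda b(z)$ and use, on $[t,t+\tau]$, the control
\[
\tilde u=u-\lambda(1-\sigma)\,\mathbf 1_A/|A| .
\]
For small $\lambda\le\tau$ we have $\tilde u\ge r$ on $A$. The new trajectory satisfies
\[
\tilde y(s)-y(s)=\lambda\Big(1-(1-\sigma)\frac{|A\cap[t,s]|}{|A|}\Big)b(z)+O(\lambda\tau),
\]
uniformly in $\sigma$. Therefore $\rho(\tilde y)-\rho(y)\ge\lambda(\sigma\beta_0-C\tau)$. With the choice $\sigma=C\tau/\beta_0$, the trajectory $\tilde y$ stays in $\cO$ and $|\tilde y(t+\tau)-y(t+\tau)|=O(\lambda\tau)$.

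The slope of $c_\D$ on $[r,1]$ is at least $r+\D/2$, so
\[
\int_t^{t+\tau}\big(c_\D(\tilde u)-c_\D(u)\big)\,ds\le-\lambda(1-\sigma)(r+\D/2).
\]
The integral of $\ell$ changes by $O(\lambda\tau)$. So does $v_\D(\cdot,t+\tau)$ at the endpoint, by Proposition \ref{lip}. Altogether
\[
v_\D(z+\lambda b(z),t)\le v_\D(z,t)-\lambda\big(r+\D/2-C\tau\big),
\]
and $C\tau\le0.05\,\D$ for small $\eps$.
\end{proof}

\begin{teo}\label{lower}
Assume A0--A2 and B1--B3. There are $c,\D_0>0$ such that, for all $\D\le\D_0$ and every closed set $\tU$ with $U_\D\subset\tU\subset U$,
\[
\E(\D)\ge c\,\D^2 .
\]
For $\tU=U$ the loss has order exactly $2$.
\end{teo}

\begin{proof}
\emph{a) Reduction to a distance.} Let $u_h,y_h$ be the piecewise constant functions equal to $u_n,y_n$ on $[t_n,t_{n+1})$. Choose a sequence $h\to0$ along which $J_h-v(x,0)\to\E(\D)$, $u_h\rightharpoonup\bar u$ in $L^2$, and $\|u_h-\bar u\|_{L^2}^2\to\Sigma$. Then $y_h$ converges uniformly to the trajectory $\bar y$ of $\bar u$, which is admissible. Moreover
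\[
J_h\to J_{x,0}(\bar u)+\Sigma/2,\qquad\|u_h-u^*\|^2_{L^2}\to\|\bar u-u^*\|^2_{L^2}+\Sigma .
\]
By B3, $\E(\D)\ge\kappa Q$, where
\[
Q=\lim_{h\to0}\Big(\|u_h-u^*\|_{L^2}^2+\int_I\rho(y_h)\,dt\Big).
\]
We must show that $Q\ge c\D^2$. Let $\eps$ be as in Proposition \ref{slope}. Since $\|\bar y-y^*\|_\infty\le C\sqrt Q$, we may assume that $\|y_h-y^*\|_\infty\le\eps\D/2$ for small $h$.

\emph{b) Every cell of $U_\D$ contributes.} Let $r\in U_\D$ be such that $[r,r+\D]\subset u^*(I)$. We find an interval $W_r\subset(r,r+\D)$, of length at least $0.04\,\D$, such that for small $h$ and all $t\in I$ at distance at least $h$ from $\partial I$,
\begin{equation}\label{alt}
u^*(t)\in W_r\quad\Longrightarrow\quad|u_h(t)-u^*(t)|\ge0.03\,\D\ \text{ or }\ \rho(y_h(t))\ge\eps\D^2/2 .
\end{equation}
If $\tU$ does not meet $r+[0.3,0.4]\D$, we take $W_r=r+[0.33,0.37]\D$, and \eqref{alt} is clear.

Otherwise let $u'\in\tU$ lie in $r+[0.3,0.4]\D$, and take $W_r=r+[0.1,0.2]\D$. Suppose that \eqref{alt} fails at $t\in[t_n,t_{n+1})$. Then $\rho(y_n)<\eps\D^2/2$ and $u_n\le r+0.25\,\D$. Since $\beta>0$, the point $z=y_n+hF(y_n,u,t_n)$ lies in $\Omega$ for every $u\in(u_n,u']$. For small $h$, Proposition \ref{slope} applies at $(z,t_{n+1})$. As $v_\D$ is Lipschitz and $b(z)=b(y_n)+O(h)$, we obtain
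\[
\phi_n'(u)\le u-(r+0.45\,\D)+Ch\le-0.04\,\D\qquad\text{for a.e. }u\in(u_n,u').
\]
Thus $\phi_n(u')\le\phi_n(u_n)-0.002\,\D^2$. This contradicts the choice of $u_n$ as soon as $\eta_h<0.002\,\D^2$.

\emph{c) Conclusion.} By B2 the interval $u^*(I)$ contains at least $c/\D$ cells. Since $u^*$ is Lipschitz on $I$, each of the disjoint sets $\{t\in I:u^*(t)\in W_r\}$ has measure at least $c\D$. Integrating \eqref{alt} over their union gives $Q\ge c\D^2$. The upper bound for $\tU=U$ is Proposition \ref{improve}.
\end{proof}

\section{The sharp order for an inactive constraint}

In this section $\tU=U$, and we replace B1--B3 by:

\smallskip
\noindent\emph{C1.} the optimal pair $(y^*,u^*)$ for $v(x,0)$ is unique, and $y^*([0,T])\subset\Omega$;\\
\emph{C2.} $v$ is $C^\infty$ near the graph of $y^*$, and $a:=-b\cdot\nabla v$ satisfies $|a|<1$ there;\\
\emph{C3.} either $\dot u^*\ne0$ on $[0,T]$, and then we put $m=1$; or $\dot u^*$ vanishes only at $t_0\in(0,T)$, and $u^*(t)-u^*(t_0)\sim\alpha(t-t_0)^m$ with $\alpha\ne0$ and $m\ge2$.

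\smallskip
Smoothness of $v$ is the usual consequence of uniqueness and the absence of conjugate points, see \cite{CS04}. We fix a compact neighbourhood $\mathcal N\subset\Omega\times[0,T]$ of the graph on which C2 holds. There $a$ is the optimal feedback, $u^*(t)=a(y^*(t),t)$, and
\begin{equation}\label{hjb}
v_t+\nabla v\cdot f+\ell-\tfrac12a^2=0 .
\end{equation}
Let $\Psi(s,t)$ be the fundamental matrix of $Df+u^*Db+b\nabla a^{\top}$ along $y^*$, and set
\[
K(s,t)=\nabla a(y^*(s),s)\cdot\Psi(s,t)\,b(y^*(t)).
\]
This is the sensitivity of the optimal control at time $s$ to a displacement along $b$ at time $t$. With $\{\theta\}$ the fractional part, we also set
\[
S(\theta)=\tfrac12-\{\theta\},\qquad P(\theta)=-\tfrac12\big(\{\theta\}^2-\{\theta\}+\tfrac16\big),\qquad\theta^*(t)=\frac{u^*(t)+1}{\D}+\frac12 .
\]
The function $P$ is the primitive of $S$ with mean zero. The means of $S^2$ and $P^2$ are $1/12$ and $1/720$.

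Below, $\D$ is small and $h$ is small in terms of $\D$. By a \emph{coarse extremal} we mean an optimal pair $(y,u)$ for $v_\D(z,t)$, where either $(z,t)=(x,0)$, or $t=t_{n+1}$ and $z=y_n+hF(y_n,u',t_n)$ with $\phi_n(u')\le\phi_n(u_n)$.

The reconstruction and all coarse extremals stay in the interior of $\mathcal N$, relative to $\R^d\times[0,T]$. Indeed, by Proposition \ref{improve}, the reconstruction followed by a coarse extremal costs at most $v(x,0)+T\D^2/8+o_h(1)$. Any uniform limit of such paths is therefore optimal, and equals $y^*$ by C1.

The unconstrained maximum principle thus applies to a coarse extremal. Its costate solves
\[
-\dot p=(Df+uDb)^\top p+\nabla\ell,\qquad p(T)=\nabla g(y(T)),
\]
and $u(s)$ minimizes $c_\D(u)-w(s)u$ over $U$, where $w=-b(y)\cdot p$. Put
\[
\nu=u-w,\qquad\theta=\frac{w+1}{\D}+\frac12,\qquad q=p-\nabla v(y,s).
\]
Where $|w|\le1$ we have $|\nu|\le\D/2$. If in addition $\theta\notin\mathbb Z$, then $u$ is the point of $U_\D$ nearest to $w$, and $\nu=\D S(\theta)$.

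\begin{prp}\label{repr}
Along every coarse extremal, $w-u^*=O(\D)$ in $W^{2,\infty}$. For each $n$ there is a coarse extremal starting at $t=t_{n+1}$ such that
\begin{equation}\label{en}
u_n-a(y_n,t_n)=e_n+o_h(1),\qquad e_n=\int_t^T\nu(s)\widetilde K(s)\,ds,
\end{equation}
where $\widetilde K=K(\cdot,t)+O(\D)$ in $W^{1,\infty}$. Moreover
\begin{equation}\label{loss}
J_h-v(x,0)=\frac h2\sum_{n<N}e_n^2+o_h(1).
\end{equation}
\end{prp}

\begin{proof}
Differentiating \eqref{hjb} in space, we find along a coarse extremal
\[
\tfrac d{ds}\nabla v(y,s)=-(Df+uDb)^\top\nabla v-\nabla\ell-(u-a)\nabla a .
\]
Since $u-a=\nu-b\cdot q$, it follows that
\[
\dot q=-\big(Df+uDb+b\nabla a^\top\big)^\top q+\nu\nabla a,\qquad q(T)=0 .
\]
If $\widetilde\Psi$ is the fundamental matrix of $Df+uDb+b\nabla a^\top$ along $(y,u)$, then
\begin{equation}\label{q}
q(s)=-\int_s^T\nu(s')\,\widetilde\Psi(s',s)^\top\nabla a(y(s'),s')\,ds' .
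\end{equation}
Going backward from $T$, we have $q=O(\D)$ as long as $|w|\le1$. Since $w=a-b\cdot q$, continuity gives $|w|\le1-c$ and $q=O(\D)$ on all of $[t,T]$.

Let $u'$ minimize $\phi_n(u)+\sqrt{\eta_h}\,|u-u_n|$ on $U$; we may suppose $\eta_h>0$. Then $|u'-u_n|\le\sqrt{\eta_h}$ and $\phi_n(u')\le\phi_n(u_n)$. Take a coarse extremal from the corresponding point $z$. The cost of its control, as a function of the initial point, is smooth, touches $v_\D(\cdot,t)$ from above at $z$, and has gradient $p(t)$ there. The first order condition at $u'$, together with $|w|\le1-c$, gives $u'=w(t)+o_h(1)$. Hence
\[
u_n-a(y_n,t_n)=-b(z)\cdot q(t)+o_h(1).
\]
By \eqref{q} this is \eqref{en}, with $\widetilde K(s)=\nabla a(y(s),s)\cdot\widetilde\Psi(s,t)b(z)$.

The reconstruction and the coarse extremals therefore use the control $a+O(\D)$. By Gronwall's lemma, $(y,p,u)$ is within $O(\D)$ of $(y^*,\nabla v(y^*,\cdot),u^*)$. This proves the estimate on $\widetilde K$. A direct computation gives
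\[
\dot w=p\cdot(Df\,b-Db\,f)+b\cdot\nabla\ell,
\]
which does not contain $u$. So $\ddot w$ is a smooth function of $(y,p,u,s)$. The same formulas hold for $u^*$ along $y^*$, and the estimate on $w$ follows.

Finally, by Taylor's formula and \eqref{hjb},
\[
h\big(\ell(y_n,t_n)+\tfrac12u_n^2\big)+v(y_{n+1},t_{n+1})-v(y_n,t_n)=\tfrac h2\big(u_n-a(y_n,t_n)\big)^2+O(h^2).
\]
Summing over $n$ gives \eqref{loss}.
\end{proof}

\begin{prp}\label{osc}
Let $\delta=\D^{1+1/m}$. Along every coarse extremal, for every interval $H\subset[t,T]$ and every Lipschitz function $\chi$,
\begin{equation}\label{vdc}
\Big|\int_H\nu\chi\,ds\Big|\le C\delta\,\|\chi\|_{W^{1,\infty}} .
\end{equation}
If $m\ge2$, $L\ge1$ and $|s-t_0|\ge L\D^{1/m}$ on $H$, the bound improves by the factor $L^{1-m}$. Furthermore $\theta-\theta^*=O(\D^{1/m})$.
\end{prp}

\begin{proof}
On an interval where $\dot w\ne0$ we have $\nu\dot w=\D^2\frac d{ds}P(\theta)$ a.e. Hence
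\begin{equation}\label{parts}
\int_H\nu\chi\,ds=\D^2\Big[P(\theta)\frac{\chi}{\dot w}\Big]_{\partial H}-\D^2\int_HP(\theta)\,\frac d{ds}\Big(\frac\chi{\dot w}\Big)ds .
\end{equation}
For $m=1$, \eqref{vdc} now follows from Proposition \ref{repr}. For $m\ge2$ and $|s-t_0|\ge\D^{1/m}$, that proposition gives
\[
|\dot w|\ge c|s-t_0|^{m-1},\qquad|\ddot w|\le C|s-t_0|^{m-2}.
\]
If $|s-t_0|\ge L\D^{1/m}$ on $H$, the right side of \eqref{parts} is thus at most $C\D^2(L\D^{1/m})^{1-m}\|\chi\|_{W^{1,\infty}}$, as claimed. On $|s-t_0|\le\D^{1/m}$ we use $|\nu|\le\D/2$. This proves \eqref{vdc}.

By \eqref{q} and \eqref{vdc}, $q=O(\delta)$. Then \eqref{en} gives $y_n-y^*(t_n)=O(\delta)$. A coarse extremal solves $\dot y=f+ab+(\nu-b\cdot q)b$, and the last term has integral $O(\delta)$ over every interval. So $y-y^*=O(\delta)$, by Gronwall's lemma. It follows that $w-u^*=O(\delta)$, which is the last assertion.
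\end{proof}

For $m\ge2$ we define
\[
G(\theta)=\lim_{L\to\infty}\int_{-L}^LS(\theta+\alpha\sigma^m)\,d\sigma .
\]
An integration by parts as in \eqref{parts} shows that the limit is uniform in $\theta$. Thus $G$ is continuous and $1$-periodic.

\begin{teo}\label{sharp}
Assume A0--A2 and C1--C3, and let $\tU=U$. As $\D\to0$,
\[
v_\D(x,0)-v(x,0)=\big(T/24+o(1)\big)\D^2 .
\]
If $m=1$, then
\[
\frac{\E(\D)}{\D^4}=\frac1{1440}\int_0^T\frac{K(t,t)^2}{\dot u^*(t)^2}\,dt+\frac{P(\theta^*(T))^2}{2\,\dot u^*(T)^2}\int_0^TK(T,t)^2\,dt+o(1).
\]
If $m\ge2$, then
\[
\frac{\E(\D)}{\D^{2+2/m}}=\frac12\,G(\theta^*(t_0))^2\int_0^{t_0}K(t_0,t)^2\,dt+o(1).
\]
\end{teo}

\begin{proof}
Since $\dot u^*$ has at most one zero, a continuous $1$-periodic function of $\theta^*(\cdot)$ converges weakly to its mean as $\D\to0$. We use this fact in a) and b).

\emph{a) The coarse value.} By \eqref{hjb}, along a coarse extremal from $(x,0)$,
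\[
v_\D(x,0)-v(x,0)=\int_0^T\Big(c_\D(u)-\tfrac12u^2+\tfrac12(u-a)^2\Big)ds .
\]
The integrand is $O(\D^2)$. Outside a set of measure $O(\D^{1/m})$ we have $u\in U_\D$ and $u-a=\D S(\theta)+O(\delta)$. The function $S^2$ is continuous with mean $1/12$, and $\theta-\theta^*\to0$. This gives the first formula.

\emph{b) The case $m=1$.} Apply \eqref{parts} with $H=[t,T]$, $t=t_{n+1}$ and $\chi=\widetilde K$. By Propositions \ref{repr} and \ref{osc}, replacing $\theta,w,\widetilde K$ with $\theta^*,u^*,K(\cdot,t)$ changes the right side by $O(\D^3)$. The remaining integral is $O(\D)$, by another integration by parts, because $P$ has mean zero. So
\[
\frac{e_n}{\D^2}=P(\theta^*(T))\frac{K(T,t)}{\dot u^*(T)}-P(\theta^*(t))\frac{K(t,t)}{\dot u^*(t)}+O(\D).
\]
We insert this in \eqref{loss} and let $h\to0$. As $\D\to0$ the cross term disappears, and $P(\theta^*(t))^2$ may be replaced by $1/720$.

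\emph{c) The case $m\ge2$.} Fix $\tau>0$ and $L\ge1$, and let $t=t_{n+1}\le t_0-\tau$. By Proposition \ref{osc}, the region $|s-t_0|\ge L\D^{1/m}$ contributes $O(L^{1-m}\delta)$ to $e_n$. In the remaining region put $s=t_0+\D^{1/m}\sigma$. Uniformly for $|\sigma|\le L$,
\[
\theta(s)=\theta^*(t_0)+\alpha\sigma^m+o(1),\qquad\widetilde K(s)=K(t_0,t)+o(1).
\]
The set of $\sigma\in[-L,L]$ for which $\theta^*(t_0)+\alpha\sigma^m$ is within $o(1)$ of an integer has measure $o(1)$, so the jumps of $S$ do not matter. Letting $\D\to0$ and then $L\to\infty$, we obtain
\[
e_n/\delta=K(t_0,t)\,G(\theta^*(t_0))+o(1),
\]
uniformly for $t\le t_0-\tau$. Proposition \ref{osc} also gives $e_n=o(\delta)$ for $t\ge t_0+\tau$, and $e_n=O(\delta)$ for all $t$. We insert these estimates in \eqref{loss} and let $\tau\to0$.
\end{proof}

\begin{cor}\label{attained}
Under the assumptions of Theorem \ref{sharp}, $\E(\D)=O(\D^{2+2/m})$. Moreover:
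\begin{enumerate}
\item if $m=1$ and $K(t,t)\not\equiv0$, then $\liminf_{\D\to0}\E(\D)/\D^4>0$;
\item if $m\ge2$, $K(t_0,\cdot)\not\equiv0$ on $[0,t_0]$, and either $m$ is even or $u^*(t_0)$ is irrational, then $\limsup_{\D\to0}\E(\D)/\D^{2+2/m}>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Only (2) needs an argument. Modulo $1$, the sequence
\[
\theta^*(t_0)=\tfrac12+\tfrac12(M-1)(u^*(t_0)+1)
\]
always has $\frac12$ as a limit point, and it is dense if $u^*(t_0)$ is irrational. For even $m$, $G(\frac12)$ is a nonzero multiple of $\int_0^\infty S(\frac12+\xi)\xi^{1/m-1}d\xi$. On each interval $[j,j+1]$ the first factor is odd about the midpoint and negative on the left half, while the second is strictly decreasing. So $G(\frac12)\ne0$. For any $m\ge2$, the first Fourier coefficient of $G$ is that of $S$ times $\int_\R e^{2\pi i\alpha\sigma^m}d\sigma$. The real part of this integral is $2\Gamma(1+\frac1m)(2\pi|\alpha|)^{-1/m}\cos\frac\pi{2m}\ne0$, so $G\not\equiv0$.
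\end{proof}

\section{Examples}

In all three examples $d=1$ and $T=1$.

\subsection{Example 1: a boundary arc}
Let $\Omega=(0,1)$, $\rho=y(1-y)$, $\dot y=u-t/2$, $\ell=y$, $g=0$ and $x=0$. With $u^*(t)=t/2$ and $y^*\equiv0$, an integration by parts gives
\[
J_{0,0}(u)-J_{0,0}(u^*)=\tfrac12\|u-u^*\|_{L^2}^2+\tfrac12\int_0^1y\,dt+\tfrac12y(1).
\]
So B1--B3 hold, and no choice of $\tU$ improves on the order $2$.

\subsection{Example 2: every order $2+2/m$ occurs}
Let $\varphi:[0,1]\to(-1,1)$ be smooth. Take $\Omega=(-3,3)$, $\dot y=u$, $\ell=\dot\varphi(t)y$, $g=y^2/2$ and $x=-\varphi(1)-\int_0^1\varphi$. The problem is strictly convex, and the maximum principle gives $u^*=\varphi$ and $|y^*|<2$. Near $y^*$ the value function is quadratic in $y$, with $v_{yy}=1/(2-t)$. Hence C1 and C2 hold and $K(s,t)=-1/(2-t)$. As $\varphi$ is arbitrary, Corollary \ref{attained} shows that each order $2+2/m$, $m\ge1$, is attained.

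\subsection{Example 3: the tree with linear interpolation}
Let $\Omega=(0,1)$, $x=0$ and $|k|<1$, and consider
\[
\dot y=u-k,\qquad J(u)=\int_0^1\Big(y+\tfrac12(u-k)^2\Big)dt .
\]
This is \eqref{cost} with $\ell=y-k^2/2$ and $g=-ky$. The two forms give value functions that differ by $ky$, and they lead to the same reconstruction. We use the displayed form. Clearly $v(0,0)=0$.

We now follow \cite{AFS20}. The Euler tree is built with the controls $U_\D$, the nodes outside $[0,1]$ are cut, and only coinciding nodes are merged. Let $V^n$ be the values on level $n$, and let $I[V^n]$ be their piecewise linear interpolant. The control $u_n\in U$ minimizes
\[
\tfrac h2(u-k)^2+I[V^{n+1}](y_n+h(u-k))
\]
among the controls for which the interpolant is defined. We compare the resulting cost $J_h$ with $V^0(0)$, the cost obtained without enlarging the control set.

\begin{prp}\label{tree}
Let $\D<1-|k|$, and suppose that $\omega=\{(k+1)/\D\}\in(0,\frac12)$. Then
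\[
\liminf_{h\to0}\frac{J_h}{V^0(0)}\ge(1-2\D)\,\frac{1-2\omega}{1-\omega}.
\]
If $k$ is irrational, the right side tends to $1$ along a sequence $\D\to0$.
\end{prp}

\begin{proof}
The velocities on the tree are $(i-\omega)\D$, where $i$ ranges over consecutive integers including $0$ and $1$. Each level therefore consists of consecutive points of a lattice of mesh $h\D$. Choose $i=0$ whenever it is allowed, and $i=1$ otherwise. This path stays in $[0,h\D)$ and uses $i=1$ with frequency $\omega+O(h)$. Hence
\begin{equation}\label{V0}
0<V^0(0)\le\tfrac12\omega(1-\omega)\D^2+O(h).
\end{equation}

Set $Y=\frac12\omega(1-2\omega)\D^2$. Let $\zeta<Y$ and $\zeta+h\D$ be nodes of level $n+1$, with $t_{n+1}\le1-\D$ and $h$ small. An optimal path from $\zeta$ must use some $i\ge1$ within time $\zeta/(\omega\D)+h\le\D$. Starting from $\zeta+h\D$, copy its controls but lower the first such $i$ by one, so that the two paths meet. This saves at least $h\D^2(1-2\omega)/2$ in control cost, and adds at most $h\D(\zeta/(\omega\D)+h)$ in state cost. So
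\[
\frac{V^{n+1}(\zeta+h\D)-V^{n+1}(\zeta)}{h\D}\le-\frac{Y-\zeta}{\omega\D}+h .
\]

We claim that, if $y_{n+1}<Y$ and $t_{n+1}\le1-\D$, then
\[
\frac{y_{n+1}-y_n}{h}\ge\frac{Y-y_{n+1}}{\omega\D}-h .
\]
If $u_n=1$ this holds because $1-k>\D$. If $u_n<1$, note that the largest node of level $n+1$ is at least $\min\{y_n+h(1-k),1-h\D\}$. Slightly larger controls are thus allowed, and the claim follows from the first order condition on the right.

With $z_n=(Y-y_n)_+$ we get $hz_{n+1}\le\omega\D(z_n-z_{n+1}+h^2)$. Summing over the indices with $t_{n+1}\le1-\D$,
\[
J_h\ge h\sum(Y-z_{n+1})\ge(1-\D-h)Y-\omega\D(Y+h).
\]
Thus $\liminf J_h\ge(1-2\D)Y$, and we conclude by \eqref{V0}. For irrational $k$, the numbers $\omega=\{(k+1)(M-1)/2\}$ are dense in $(0,1)$.
\end{proof}

\section{Conclusions}

For the problems considered here, the benefit of a larger control set in the reconstruction depends on whether the state constraint is active. Along regular interior trajectories the order of accuracy rises from $2$ to $4$, or to $2+2/m$ when the optimal control has a stationary point of order $m$. Along a boundary arc satisfying B1--B3 the order remains $2$, even with exact coarse values and exact minimization. The obstruction lies in the slope of $v_\D$ near the boundary, so it persists however accurately $v_\D$ is interpolated. We have not treated vector controls, boundary arcs of higher order, or the additional error of scattered interpolation in several dimensions.

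\end{document}
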